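# Optimal Rates for Aggregated Hold-Out Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies aggregated hold-out, which splits the sample several times, keeps the candidate with the best validation score on each split, and averages the winners. Its known general guarantees are those of a single hold-out, and it has remained open whether the averaging improves the worst-case rate. We settle this question for projection and kernel density estimators under the squared $L_2$-loss. First, for $M$ arbitrary histograms or projection estimators satisfying mild boundedness conditions, we prove an oracle inequality with leading constant one and the optimal remainder $\log M/n$. Two splits suffice, whereas every selection method can lose $n^{-1/2}$. Second, for positive definite kernels on the torus and densities bounded above and below, the same rate is attained if and only if more than half of the sample is used for training. Third, for every training fraction there are two linear estimators on which aggregated hold-out loses $n^{-1/2}$, however many splits are averaged. The main tool is a Sudakov–Fernique inequality for sums of bounded random vectors.

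## 1 Introduction

Nonparametric density estimators depend on choices that have to be made from the data, such as a partition, a basis or a bandwidth. The usual solution is to score the candidates on held-out observations and keep the best one (Rudemo, 1982). When the sample is split several times, one may also keep the winner of every split and average the winners. This procedure is called *aggregated hold-out*, or Agghoo (Maillard et al., 2021). It takes about as long to train as cross-validation, and it is used in practice under names such as "CV + averaging" (Varoquaux et al., 2017).

Selection and aggregation have different limits. Cross-validation satisfies oracle inequalities with a leading constant larger than one (Arlot and Lerasle, 2016). If the leading constant is required to be one, no selection method has a worst-case remainder of smaller order than $\sqrt{\log M/n}$, while the optimal rate of aggregation is $\log M/n$ (Tsybakov, 2003; Juditsky et al., 2008). The optimal rate is attained by procedures designed for the purpose, including mirror averaging (Juditsky et al., 2008), $Q$-aggregation (Lecué and Rigollet, 2014; Bellec, 2017) and exponential weights (Høgsgaard et al., 2026). For Agghoo, Maillard et al. (2021) obtain the guarantees of the hold-out by Jensen's inequality. Their experiments show a substantial further improvement, which they expect by analogy with bagging (Breiman, 1996). To our knowledge, it was not known on which side of the gap between selection and aggregation the procedure lies.

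Averaging helps when the splits disagree, so we have to show that they disagree whenever selection is costly. This is not automatic. Every split uses every observation, and the candidates are retrained each time. The effect of an observation on the score can then be the same whether it is used for training or for validation, in which case all splits repeat the same mistake. We identify the part of the score that depends on the split and show that Agghoo is optimal when this part is nondegenerate.

Our contributions are the following. *(i)* We prove a sharp oracle inequality with the optimal remainder for Agghoo, with either $m$-fold or Monte Carlo splits. It covers projection estimators on unrelated subspaces at every training fraction, and kernel estimators at every training fraction above $1/2$. No smoothness of the density is needed for histograms or kernels. *(ii)* We prove that the threshold $1/2$ is exact for kernel estimators, and that no training fraction makes Agghoo optimal for all linear estimators.

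Section 2 defines the estimators and the assumptions. Section 3 states and discusses the main results. Section 4 contains the error analysis, and Section 5 contains all proofs. Section 6 concludes.

## 2 Methodology

### 2.1 Notations

Let $(\mathcal X,\mu)$ be a $\sigma$-finite measure space with separable $L_2(\mu)$, whose inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. We observe independent $X_1,\dots,X_n$ with law $P$ and density $f$. We write $Ph=\mathbb Eh(X_1)$ and $\operatorname{Var}(h)=\operatorname{Var}(h(X_1))$. For $I\subset[n]:=\{1,\dots,n\}$, put
$$P_Ih=\frac1{|I|}\sum_{i\in I}h(X_i),\qquad \nu_I(h)=P_Ih-Ph,\qquad \nu=\nu_{[n]}.$$
A *split* consists of a training set $T\subset[n]$ of size $n_t$ and the validation set $V=[n]\setminus T$ of size $n_v$. We write $\tau=n_t/n$ and $\kappa=n_t/n_v$.

### 2.2 Linear Density Estimators

Let $M\ge2$, let $k_1,\dots,k_M$ be symmetric measurable functions on $\mathcal X^2$, and define $S_jh(x)=\langle k_j(x,\cdot),h\rangle$. The $j$-th *linear estimator* trained on $T$ is
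$$\hat f_{j,T}=\frac1{|T|}\sum_{i\in T}k_j(X_i,\cdot).$$
If $S_j$ is the orthogonal projection onto a finite-dimensional subspace, this is a *projection estimator*. Histograms and orthogonal series estimators are examples. If $k_j(x,y)$ depends only on $x-y$, it is a *kernel estimator*.

We denote the mean, the fluctuation and the variance parameter of the estimator by
$$f_j=S_jf,\qquad e_{j,T}=\hat f_{j,T}-f_j,\qquad d_j=\mathbb E\|k_j(X_1,\cdot)-f_j\|^2.$$
Thus $\mathbb E\|e_{j,T}\|^2=d_j/n_t$.

**Assumption A.** There are $K\ge1$ and $b>0$ such that, for all $j$, the operator $S_j$ has norm at most one on $L_2(\mu)$, the functions $f$, $S_jf$ and $S_j^2f$ are bounded by $K$ in absolute value, and
$$|k_j(x,y)|\le b,\qquad \|k_j(x,\cdot)\|^2\le b\qquad\text{for all }x,y.$$

### 2.3 Aggregated Hold-Out

The hold-out criterion of the $j$-th estimator is
$$\operatorname{crit}_j(T)=\|\hat f_{j,T}\|^2-2P_V\hat f_{j,T}.$$
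Given training sets $T_1,\dots,T_m$ of size $n_t$, let $J_s$ be the smallest minimizer of $j\mapsto\operatorname{crit}_j(T_s)$. The *Agghoo estimator* is
$$\hat f^{\rm ag}=\frac1m\sum_{s=1}^m\hat f_{J_s,T_s}.$$

Our upper bounds hold for the two standard schemes, with any $m\ge2$.

- *Monte Carlo splits.* The sets $T_s$ are independent uniform subsets of size $n_t$, independent of the sample.
- *$m$-fold splits.* The validation sets partition $[n]$ into $m$ parts of equal size.

We write $T,V,J$ for the first split and its winner, and $T',J'$ for the second training set and its winner. By exchangeability, an expectation involving one split $s$, or two splits $s\ne s'$, does not depend on $s$ and $s'$.

### 2.4 The Split-Dependent Part of the Criterion

Define
$$g_j=S_j(f-f_j),\qquad w_j=f_j-g_j/\kappa.$$
Since $\langle e_{j,T},h\rangle=\nu_T(S_jh)$ for every $h\in L_2(\mu)$, expanding the square gives
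$$
\begin{aligned}
\operatorname{crit}_j(T)+\|f\|^2&=\|\hat f_{j,T}-f\|^2-2\nu_V(\hat f_{j,T})\\
&=\|f_j-f\|^2-2L_j+\|e_{j,T}\|^2-2\nu_V(e_{j,T}),
\end{aligned}\tag{1}
$$
where $L_j=\nu_V(f_j)+\nu_T(g_j)$. Because $\nu_T-\nu=-(\nu_V-\nu)/\kappa$, we have
$$L_j=\nu(f_j+g_j)+(\nu_V-\nu)(w_j).\tag{2}$$
The first term in (2) is common to all splits. The next assumption says that the second term distinguishes between the candidates.

**Assumption B.** There is $\Lambda\ge1$ such that, for all $j,l$,
$$\Lambda^{-1}\operatorname{Var}(f_j-f_l)\le\operatorname{Var}(w_j-w_l)\le\Lambda\|f_j-f_l\|^2.$$

## 3 Main Results and Statements

Throughout, $\rho\in(0,1/2]$ is fixed and
$$r_n=\Big(1+\frac{b\log(Mn)}n\Big)\frac{\log M}n.$$
In particular, $r_n\le2\log M/n$ when $b\le n/\log(Mn)$.

### 3.1 A Sharp Oracle Inequality

**Theorem 1.** *Let Assumptions A and B hold and let $\rho\le\tau\le1-\rho$. For Monte Carlo or $m$-fold splits with $m\ge2$,*
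$$\mathbb E\|\hat f^{\rm ag}-f\|^2\le\mathbb E\min_{j\le M}\|\hat f_{j,T}-f\|^2-\frac{\rho}{64}\,\frac{\mathbb Ed_J}n+Cr_n,\tag{3}$$
*where $C$ depends only on $\rho$, $K$ and $\Lambda$.*

### 3.2 Results on Projection Estimators

**Theorem 2.** *Let $S_1,\dots,S_M$ be orthogonal projections onto arbitrary finite-dimensional subspaces, with $k_j(x,x)\le b$ for all $j$ and $x$. Suppose that $f$ and all $f_j$ are bounded in absolute value by $K\ge1$. If $\rho\le\tau\le1-\rho$, then (3) holds with $C$ depending only on $\rho$ and $K$.*

For histograms the hypotheses reduce to $f\le K$ and to every cell having measure at least $1/b$. The remainder is therefore of order $\log M/n$ for any $M$ partitions whose cells have measure at least $\log(Mn)/n$.

### 3.3 Results on Kernel Estimators

Let $\mathcal X=\mathbb R^d/\mathbb Z^d$ with the uniform measure. We call $\Phi$ an *admissible kernel* if it is a bounded, even probability density with nonnegative Fourier coefficients. Periodized Gaussian kernels with arbitrary bandwidth matrices are admissible.

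**Theorem 3.** *Let $k_j(x,y)=\Phi_j(x-y)$, where the $\Phi_j$ are admissible and bounded by $b$. Suppose that $1/K\le f\le K$. If $1/2+\rho\le\tau\le1-\rho$, then (3) holds with $C$ depending only on $\rho$ and $K$.*

This covers $m$-fold Agghoo for every fixed $m\ge3$.

### 3.4 Results on Lower Bounds

For an estimator $\tilde f$, define
$$\operatorname{Reg}(\tilde f)=\mathbb E\|\tilde f-f\|^2-\min_{j\le M}\mathbb E\|\hat f_{j,T}-f\|^2.$$
This benchmark is at least as large as the one in (3), so lower bounds on $\operatorname{Reg}$ apply to both.

**Theorem 4.** *Let $\mathcal X=\mathbb R/\mathbb Z$ and let $\tau\in(0,1)$ be rational. In each case below there is $c>0$ with the following property. For all sufficiently large $n$ with $\tau n\in\mathbb N$, there are a density $1/2\le f\le3/2$ and two estimators for which the stated bound holds for every $m$ and all training sets of size $\tau n$ chosen independently of the sample.*

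*(i) If $\tau<1/2$, then $\operatorname{Reg}(\hat f^{\rm ag})\ge cn^{-1/2}$ for two admissible kernels bounded by $5$.*

*(ii) If $\tau=1/2$, then $\operatorname{Reg}(\hat f^{\rm ag})\ge cn^{-3/4}$ for two admissible kernels bounded by $5$.*

*(iii) For every $\tau$, $\operatorname{Reg}(\hat f^{\rm ag})\ge cn^{-1/2}$ for two linear estimators whose operators have spectrum in $[0,1]$ and satisfy Assumption A with $K$ and $b$ independent of $n$.*

The next proposition adapts the classical lower bounds for aggregation and selection (Tsybakov, 2003; Juditsky et al., 2008) to trained histograms. We include it to calibrate Theorem 2.

**Proposition 5.** *Let $h_1,h_2,\dots$ be the Rademacher functions on $[0,1]$. Let the $j$-th estimator be the histogram with cells $\{h_j=1\}$ and $\{h_j=-1\}$, whose values lie in $H_j=\operatorname{span}(1,h_j)$.*

*(i) If $16\le M\le e^n$, every estimator has $\operatorname{Reg}\ge\log M/(16n)-1/n_t$ for some density $1/2\le f\le3/2$.*

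*(ii) If $M=2$, every estimator with values in $H_1\cup H_2$ has $\operatorname{Reg}\ge1/(32\sqrt n)-1/n_t$ for some density $1/2\le f\le3/2$.*

### 3.5 Comments and Discussions

Proposition 5(i) shows that the order $\log M/n$ in Theorem 2 cannot be improved by any method. Part (ii) applies to the hold-out and to all forms of cross-validation that select one model. Averaging the winners therefore gives a faster worst-case rate than averaging the scores on the same splits.

The oracle inequalities of Maillard et al. (2021) apply to general learning rules. They have a leading constant larger than one and are the same for every number of splits. Theorem 4(iii) shows that a sharp inequality with a fast remainder is false in that generality.

The closest result exhibiting a gain is due to Maillard (2020), who analyzes the nested family of Fourier series density estimators under conditions on the coefficients of the density, and proves that Agghoo can outperform the best candidate. Hirano and Wright (2017) show in a parametric local asymptotic framework that a form of bagging improves split-sample selection. Our bounds are nonasymptotic, require no nesting, and identify the optimal dependence on $M$. The negative term in (3) also shows that Agghoo beats the best candidate trained on $T$ whenever $\mathbb Ed_J$ exceeds a sufficiently large multiple of $nr_n$.

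The rate $\log M/n$ is already available, under boundedness conditions, by running a dedicated aggregation procedure on the validation sample. What is new here is that Agghoo attains it without modification, together with the conditions under which it does so.

## 4 Error Analysis

In this section and in the proofs of its statements, the hypotheses of Theorem 1 are in force. The letter $C$ denotes constants depending only on $\rho,K,\Lambda$, and $C_\varepsilon$ may also depend on $\varepsilon\in(0,1]$. Define the *optimism*, the *gain* and an intermediate quantity by
$$O=\mathbb E\,\nu_V(\hat f_{J,T}),\qquad G=\mathbb E\|\hat f_{J,T}-\hat f_{J',T'}\|^2,\qquad Q=\mathbb E\|f_J-f_{J'}\|^2+\frac{\mathbb Ed_J}n.$$

**Proposition 6.** *We have*
$$\mathbb E\|\hat f^{\rm ag}-f\|^2\le\mathbb E\min_j\|\hat f_{j,T}-f\|^2+2O-G/4.$$

Up to terms of order $r_n$, we show that $G$ is at least a fixed multiple of $Q$, while $O$ is at most an arbitrarily small multiple of $Q$.

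### 4.1 Bounding the Gain Term

**Lemma 7.** *For deterministic training sets $T,T'$ of size $n_t$ and $V=[n]\setminus T$:*

*(i)* $\ \mathbb E\max_j\Big[\big|\|e_{j,T}\|^2-d_j/n_t\big|-\varepsilon d_j/n\Big]\le C_\varepsilon r_n$;

*(ii)* $\ \mathbb E\max_j\Big[|\nu_V(e_{j,T})|-\varepsilon d_j/n\Big]\le C_\varepsilon r_n$;

*(iii)* $\ \mathbb E\max_{j,l}\Big[\tfrac12\|f_j-f_l\|^2+\dfrac{|T\setminus T'|\,d_j}{2n^2}-\|\hat f_{j,T}-\hat f_{l,T'}\|^2\Big]\le Cr_n$.

**Proposition 8.** *We have $G\ge\rho Q/8-Cr_n$.*

### 4.2 Bounding the Optimism Term

#### 4.2.1 A Fundamental Lemma

The Sudakov–Fernique inequality compares expected maxima of Gaussian vectors through the variances of their increments. The following version holds for sums of bounded vectors, provided that the variances are separated by a constant factor. In our application $\beta$ is of order $1/n$, so its error has the order of the optimal rate.

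**Lemma 9.** *Let $Y=\sum_iY^{(i)}$ and $Z=\sum_iZ^{(i)}$ each be a finite sum of independent centered random vectors in $[-\beta,\beta]^M$. Suppose that, for some $\alpha>0$ and all $j,l$,*
$$(1+\alpha)\,\mathbb E(Y_j-Y_l)^2\le\mathbb E(Z_j-Z_l)^2.$$
*Then, for every $y\in\mathbb R^M$,*
$$\mathbb E\max_j(y_j+Y_j)\le\mathbb E\max_j(y_j+Z_j)+\frac{16\beta\log M}{\log(1+\alpha)}.$$

The proof combines the soft maximum used by Chatterjee (2005) in the Gaussian case with an interpolation that switches summands on and off, as in the study of diluted spin systems (Franz and Leone, 2003).

#### 4.2.2 From Disagreement to Optimism

**Lemma 10.** *Let either $h_j=f_j$ for all $j$, or $h_j=w_j$ for all $j$. Then*
$$\mathbb E(\nu_V-\nu)(h_J)\le\varepsilon\,\mathbb E\|f_J-f_{J'}\|^2+C_\varepsilon r_n.$$

Lemma 10 controls overfitting to the noise that changes from split to split. It remains to control overfitting to the noise $\nu$, which all splits share. By Assumption B, the process $L$ in (2) has larger increments than its common part, even after $\alpha\nu(f_j)$ is added to that part for a small $\alpha>0$. Since $J$ nearly maximizes $L$ plus a deterministic vector, Lemma 9 turns this comparison into a bound on $\mathbb E\nu(f_J)$.

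**Proposition 11.** *We have $O\le\varepsilon Q+C_\varepsilon r_n$.*

## 5 Proofs

We first record two maximal inequalities.

If $|h|\le t$, then $e^x\le1+x+x^2$ for $|x|\le1$ gives
$$\mathbb Ee^{\theta\nu_I(h)}\le e^{\theta^2\operatorname{Var}(h)/|I|}\qquad\text{for }|\theta|\le|I|/(2t).$$
Take $|\theta|=|I|\min\{\varepsilon,1/(2t)\}$ and apply Jensen's inequality. For any $N$ functions bounded by $t$ in absolute value, we obtain
$$\mathbb E\max_{q\le N}\big[|\nu_I(h_q)|-\varepsilon\operatorname{Var}(h_q)\big]\le\Big(\frac1\varepsilon+2t\Big)\frac{\log(2N)}{|I|}.\tag{4}$$

Next, let $W=\|\sum_i\psi_i\|$, where the $\psi_i$ are independent centered vectors in a separable Hilbert space. Suppose that $\|\psi_i\|\le\beta$ and that $\sum_i\mathbb E\langle\psi_i,h\rangle^2\le\sigma^2$ whenever $\|h\|\le1$. Talagrand's inequality, in the two-sided form of Massart (2000, Theorem 4), gives a universal constant $C_0$ such that
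$$\mathbb P\big(|W-\mathbb EW|>\eta\,\mathbb EW+C_0(\sigma\sqrt x+\beta x/\eta)\big)\le2e^{-x}$$
for all $\eta\in(0,1]$ and $x>0$.

Put $v=(\mathbb EW^2)^{1/2}$. Integrating the tail gives
$$0\le v-\mathbb EW\le\big(\mathbb E(W-\mathbb EW)^2\big)^{1/2}\le\eta v+C_\eta(\sigma+\beta).$$
For $x\ge1$, with probability at least $1-2e^{-x}$, we thus have $|W-v|\le2\eta v+R$, where $R=C_\eta(\sigma\sqrt x+\beta x)$. On this event,
$$|W^2-v^2|\le13\eta v^2+(2+1/\eta)R^2.$$
Take $\eta=\varepsilon/13$, apply a union bound and integrate. For at most $M^2$ such variables $W_q$ with common bounds $\sigma$ and $\beta$, this yields
$$\mathbb E\max_q\big[|W_q^2-\mathbb EW_q^2|-\varepsilon\,\mathbb EW_q^2\big]\le C_\varepsilon\big(\sigma^2\log M+\beta^2\log^2M\big).\tag{5}$$

For Monte Carlo splits, all maximal inequalities below are applied conditionally on the splits.

**Proof of Proposition 6.** Write $\hat f_s=\hat f_{J_s,T_s}$. The ambiguity decomposition (Krogh and Vedelsby, 1995) is the identity
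$$\|\hat f^{\rm ag}-f\|^2=\frac1m\sum_s\|\hat f_s-f\|^2-\frac1m\sum_s\|\hat f_s-\hat f^{\rm ag}\|^2.\tag{6}$$
The last average equals $(2m^2)^{-1}\sum_{s,s'}\|\hat f_s-\hat f_{s'}\|^2$. Its expectation is $(m-1)G/(2m)\ge G/4$.

Let $j^*$ be the smallest minimizer of $\|\hat f_{j,T}-f\|$. By (1) and the definition of $J$,
$$\|\hat f_{J,T}-f\|^2\le\|\hat f_{j^*,T}-f\|^2+2\nu_V(\hat f_{J,T})-2\nu_V(\hat f_{j^*,T}).$$
The last term has mean zero, because $\hat f_{j^*,T}$ depends only on the training observations. Taking expectations in (6) proves the claim. ∎

**Proof of Lemma 7.** By Assumption A, $\|k_j(X_i,\cdot)-f_j\|\le2\sqrt b$, and $\operatorname{Var}(S_jh)\le K\|S_jh\|^2\le K$ for $\|h\|\le1$. Consequently, each of
$$e_{j,T},\qquad e_{j,T}-e_{l,T'},\qquad\langle e_{j,T},h\rangle\quad(\|h\|\le1)$$
is a sum to which (5) applies with $\sigma^2=4K/n_t$ and $\beta=4\sqrt b/n_t$. The right-hand side of (5) is then at most $C_\varepsilon r_n$.

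*(i)* Apply (5) to the vectors $e_{j,T}$, with $\rho\varepsilon$ in place of $\varepsilon$.

*(ii)* Put $x=\log(Mn^2)$ and $t=K+2bx/n_t$. For fixed $z\in\mathcal X$, the variable $e_{j,T}(z)$ is an average of $n_t$ independent centered variables, each bounded by $2b$ and with variance at most $Kb$. Bernstein's inequality gives $\mathbb P(|e_{j,T}(z)|>t)\le2e^{-x}$.

Write $e_{j,T}=e_j'+e_j''$, where $e_j'=e_{j,T}\mathbf 1\{|e_{j,T}|\le t\}$. Since the training and validation observations are independent,
$$\mathbb E\max_j|\nu_V(e_j'')|\le2\sum_j\mathbb E\,P|e_j''|\le8Mbe^{-x}=8b/n^2\le Cr_n.$$

Let $\varepsilon'=\rho\varepsilon/(2K)$. We have $\operatorname{Var}(e_j')\le K\|e_{j,T}\|^2$. Applying (4) conditionally on the training observations gives
$$\mathbb E\max_j\big[|\nu_V(e_j')|-\varepsilon'K\|e_{j,T}\|^2\big]\le\Big(\frac1{\varepsilon'}+2t\Big)\frac{\log(2M)}{n_v}\le C_\varepsilon r_n.$$
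Finally, part (i) gives $\mathbb E\max_j[\|e_{j,T}\|^2-2d_j/(\rho n)]\le Cr_n$. Multiply this by $\varepsilon'K$ and add the three bounds.

*(iii)* Write $f_j-f_l=\|f_j-f_l\|\,u_{jl}$ with $\|u_{jl}\|\le1$. Expanding the square and using $2|xy|\le x^2/2+2y^2$, we get
$$
\begin{aligned}
\|\hat f_{j,T}-\hat f_{l,T'}\|^2\ge{}&\tfrac12\|f_j-f_l\|^2+\|e_{j,T}-e_{l,T'}\|^2\\
&-4\langle e_{j,T},u_{jl}\rangle^2-4\langle e_{l,T'},u_{jl}\rangle^2.
\end{aligned}
$$
Each squared inner product has mean at most $K/n_t$. By (5), its maximum over $j,l$ has mean at most $Cr_n$.

The independent summands indexed by $T\setminus T'$ show that
$$\mathbb E\|e_{j,T}-e_{l,T'}\|^2\ge|T\setminus T'|\,d_j/n_t^2\ge|T\setminus T'|\,d_j/n^2.$$
Applying (5) to these vectors with $\varepsilon=1/2$ completes the proof. ∎

**Proof of Proposition 8.** Evaluating Lemma 7(iii) at $(j,l)=(J,J')$ gives
$$G\ge\tfrac12\mathbb E\|f_J-f_{J'}\|^2+\frac{\mathbb E[\,|T\setminus T'|\,d_J]}{2n^2}-Cr_n.$$
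For $m$-fold splits, $|T\setminus T'|=n_v\ge\rho n$. For Monte Carlo splits, $|T\setminus T'|$ is hypergeometric with mean $\tau(1-\tau)n\ge\rho n/2$ and variance at most $n/4$. By Chebyshev's inequality, it is below $\rho n/4$ with probability at most $4/(\rho^2n)$.

Since $0\le d_J\le b$, in both cases
$$\mathbb E[\,|T\setminus T'|\,d_J]\ge\frac{\rho n}4\Big(\mathbb Ed_J-\frac{4b}{\rho^2n}\Big).$$
The claim follows because $b/n^2\le Cr_n$. ∎

**Proof of Lemma 9.** We may take the two families of summands to be independent of each other. Set $\theta=\log(1+\alpha)/(16\beta)$ and
$$H(x)=\frac1\theta\log\sum_je^{\theta(y_j+x_j)},\qquad\pi_j(x)=\partial_jH(x).$$
Then $\max_j(y_j+x_j)\le H(x)\le\max_j(y_j+x_j)+\theta^{-1}\log M$. Direct differentiation gives
$$\nabla^2H(x)[a,a]=\frac\theta2\sum_{j,l}\pi_j(x)\pi_l(x)(a_j-a_l)^2,$$
and
$$e^{-2\theta\beta}\le\frac{\pi_j(x)}{\pi_j(x')}\le e^{2\theta\beta}\qquad\text{if }\|x-x'\|_\infty\le\beta.\tag{7}$$

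For $t\in[0,1]$, form a sum $W_t$ by including each $Y^{(i)}$ with probability $t$ and each $Z^{(i)}$ with probability $1-t$, all independently. Let $W_t^{Y,i}$ and $W_t^{Z,i}$ be this sum with the contribution of $Y^{(i)}$, respectively $Z^{(i)}$, removed. The function $\varphi(t)=\mathbb EH(W_t)$ is a polynomial, and
$$
\begin{aligned}
\varphi'(t)={}&\sum_i\mathbb E\big[H(W_t^{Y,i}+Y^{(i)})-H(W_t^{Y,i})\big]\\
&-\sum_i\mathbb E\big[H(W_t^{Z,i}+Z^{(i)})-H(W_t^{Z,i})\big].
\end{aligned}
$$

Apply Taylor's formula to a term of the first sum. Its linear part has mean zero, because $Y^{(i)}$ is centered and independent of $W_t^{Y,i}$. By (7) and the same independence, the term is at most
$$\frac\theta4e^{4\theta\beta}\sum_{j,l}\mathbb E\big[\pi_j(W_t^{Y,i})\pi_l(W_t^{Y,i})\big]\,\mathbb E\big(Y^{(i)}_j-Y^{(i)}_l\big)^2.$$
By (7) again, replacing $W_t^{Y,i}$ by $W_t$ costs another factor $e^{4\theta\beta}$. The terms of the second sum have the corresponding lower bounds. Summing over $i$ gives
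$$\varphi'(t)\le\frac\theta4\sum_{j,l}\mathbb E[\pi_j(W_t)\pi_l(W_t)]\Big(e^{8\theta\beta}\mathbb E(Y_j-Y_l)^2-e^{-8\theta\beta}\mathbb E(Z_j-Z_l)^2\Big).$$
This is nonpositive because $e^{16\theta\beta}=1+\alpha$. Hence $\mathbb EH(Y)=\varphi(1)\le\varphi(0)=\mathbb EH(Z)$, which proves the lemma. ∎

**Proof of Lemma 10.** Put $z=\mathbb E(\nu_V-\nu)(h_J)$. We may assume $z>0$.

For Monte Carlo splits, $V$ is uniform given the sample and $T'$, so $\mathbb E(\nu_V-\nu)(h_{J'})=0$. For $m$-fold splits, the functionals $\nu_{V_s}-\nu$ sum to zero. Evaluating their sum at $h_{J'}$ and using exchangeability gives $\mathbb E(\nu_V-\nu)(h_{J'})=-z/(m-1)$. In both cases,
$$z\le\mathbb E(\nu_V-\nu)(h_J-h_{J'}).$$

By Assumptions A and B, $|h_j-h_l|\le C$ and $\operatorname{Var}(h_j-h_l)\le C\|f_j-f_l\|^2$. Apply (4) to these $M^2$ functions, once with $I=V$ and once with $I=[n]$, with $\varepsilon/(2C)$ in place of $\varepsilon$. ∎

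**Proof of Proposition 11.** We first show that $J$ nearly maximizes $L$ plus a deterministic vector. Put
$$\Delta=\max_j\Big[\big|\|e_{j,T}\|^2-d_j/n_t\big|+2|\nu_V(e_{j,T})|-2\varepsilon d_j/n\Big]$$
and
$$y_j=-\tfrac12\big(\|f_j-f\|^2+d_j/n_t\big)-\varepsilon d_j/n.$$
By Lemma 7, $\mathbb E\Delta\le C_\varepsilon r_n$. By (1),
$$y_j+L_j-\frac\Delta2\le-\tfrac12\big(\operatorname{crit}_j(T)+\|f\|^2\big)\le y_j+L_j+\frac{2\varepsilon d_j}n+\frac\Delta2.$$
Since $J$ maximizes the middle expression,
$$\max_j(y_j+L_j)\le y_J+L_J+2\varepsilon d_J/n+\Delta.\tag{8}$$

Next we compare $L$ with
$$Y_j=\nu(f_j+g_j)+\alpha\,\nu(f_j),\qquad\alpha\in(0,1].$$
Fix $j,l$ and write
$$u=f_j-f_l,\qquad w=w_j-w_l,\qquad p=u+g_j-g_l=(1+\kappa)u-\kappa w.$$
Let $|h|_P=\operatorname{Var}(h)^{1/2}$. The two terms of (2) are uncorrelated, and $n(1/n_v-1/n)=\kappa$. Hence
$$n\,\mathbb E(L_j-L_l)^2=|p|_P^2+\kappa|w|_P^2,\qquad n\,\mathbb E(Y_j-Y_l)^2=|p+\alpha u|_P^2.$$
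Assumption B and $\rho\le\kappa\le1/\rho$ give $|p|_P+|u|_P\le C|w|_P$. Therefore
$$(1+\alpha)|p+\alpha u|_P^2\le|p|_P^2+2\alpha\big(|p|_P+|u|_P\big)^2\le|p|_P^2+\kappa|w|_P^2$$
for some $\alpha>0$ depending only on $\rho$ and $\Lambda$. We fix this $\alpha$.

Both $Y$ and $L$ are sums of $n$ independent centered vectors with coordinates bounded by $8K/(\rho n)$. Lemma 9 and (8) now give
$$
\begin{aligned}
\mathbb E(y_J+Y_J)&\le\mathbb E\max_j(y_j+Y_j)\le\mathbb E\max_j(y_j+L_j)+Cr_n\\
&\le\mathbb E(y_J+L_J)+2\varepsilon\,\mathbb Ed_J/n+C_\varepsilon r_n.
\end{aligned}
$$
By (2), $Y_J-L_J=\alpha\nu(f_J)-(\nu_V-\nu)(w_J)$. Together with Lemma 10, this yields
$$\alpha\,\mathbb E\nu(f_J)\le\mathbb E(\nu_V-\nu)(w_J)+2\varepsilon\,\mathbb Ed_J/n+C_\varepsilon r_n\le2\varepsilon Q+C_\varepsilon r_n.$$

Finally,
$$O=\mathbb E\nu(f_J)+\mathbb E(\nu_V-\nu)(f_J)+\mathbb E\nu_V(e_{J,T}).$$
Lemma 10 and Lemma 7(ii) bound the sum of the last two terms by $\varepsilon Q+C_\varepsilon r_n$. Thus $O\le(1+2/\alpha)\varepsilon Q+C_\varepsilon r_n$. Since $\alpha$ does not depend on $\varepsilon$, rescaling $\varepsilon$ proves the claim. ∎

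**Proof of Theorem 1.** Apply Proposition 11 with $\varepsilon=\rho/128$. With Proposition 8, this gives
$$2O-G/4\le\rho Q/64-\rho Q/32+Cr_n=-\rho Q/64+Cr_n.$$
Use Proposition 6 and $Q\ge\mathbb Ed_J/n$. ∎

**Proof of Theorem 2.** For an orthogonal projection, $\|k_j(x,\cdot)\|^2=k_j(x,x)\le b$, and $|k_j(x,y)|\le b$ by the Cauchy–Schwarz inequality. Since $S_j^2=S_j$, Assumption A holds and $g_j=0$. Hence $w_j=f_j$, and Assumption B holds with $\Lambda=K$. Apply Theorem 1. ∎

**Proof of Theorem 3.** Convolution with a probability density contracts both $L_2$ and $L_\infty$, and $\|\Phi_j\|^2\le b$. Thus Assumption A holds.

Let $\lambda_j(q)\in[0,1]$ be the Fourier coefficients of $\Phi_j$, so that $\lambda_j(0)=1$. The coefficients of $g_j$ are those of $f$ multiplied by $\lambda_j(1-\lambda_j)$. It follows that the coefficient of $w_j-w_l$ at frequency $q$ is that of $f_j-f_l$ multiplied by
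$$1-\frac{1-\lambda_j(q)-\lambda_l(q)}\kappa.$$
Since $\tau\ge1/2+\rho$, we have $1/\kappa\le1-2\rho$, so this factor lies in $[2\rho,2]$. Parseval's identity gives
$$2\rho\|f_j-f_l\|\le\|w_j-w_l\|\le2\|f_j-f_l\|.$$

Both differences have $\mu$-mean zero. For any such function $h$, the formula $\operatorname{Var}(h)=\min_c\int(h-c)^2f\,d\mu$ shows that $\|h\|^2/K\le\operatorname{Var}(h)\le K\|h\|^2$. Hence Assumption B holds with $\Lambda=K^2/\rho^2$. Apply Theorem 1. ∎

**Proof of Theorem 4.** Constants in this proof depend only on $\tau$. Let $E$ be the space of real trigonometric polynomials of degree at most four, and let $\phi_q(x)=\sqrt2\cos(2\pi qx)$.

*Step 1: the estimators.* We take $S_\pm=A\pm\varepsilon D$, where $A$ and $D$ are symmetric with range in $E$. We also choose a density $f_0\in E$ such that $u=Df_0$ is nonzero, has $\mu$-mean zero, and satisfies
$$\langle u,f_0-Af_0\rangle=0,\qquad(D-AD-DA)f_0=(\kappa+\gamma)u.\tag{9}$$

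In cases (i) and (ii), let $A$ and $D$ be convolution with
$$(1+2a\cos2\pi x)(1+2a\cos6\pi x)\qquad\text{and}\qquad2\cos2\pi x-2\cos6\pi x,$$
and let $f_0=1+(\phi_1+\phi_3)/8$. Then $u=(\phi_1-\phi_3)/8$, and $A$ multiplies both $\phi_1$ and $\phi_3$ by $a$. Hence (9) holds with $\gamma=1-2a-\kappa$.

In case (i), take $a=(1-\kappa)/2\in(0,1/2)$, so that $\gamma=0$. In case (ii), take $a=\varepsilon$, so that $\gamma=-2\varepsilon$. For all small $\varepsilon>0$, the kernels of $S_\pm$ are admissible and bounded by $5$.

In case (iii), let $A$ have eigenvalues $1,1/4,3/4,1/2$ on $1,\phi_1,\phi_2,\phi_3$, and vanish on the orthogonal complement of these functions. Put
$$f_0=1+\frac{\phi_1+\phi_2}8,\qquad\psi=\Big(\frac12+2\kappa\Big)\phi_1+\Big(\frac12-2\kappa\Big)\phi_2,$$
and $Dh=\langle\psi,h\rangle\phi_3+\langle\phi_3,h\rangle\psi$. Then $u=\phi_3/8$, $ADf_0=u/2$ and $DAf_0=(1/2-\kappa)u$. Hence (9) holds with $\gamma=0$. For small $\varepsilon$, the operators $S_\pm$ have spectrum in $[0,1]$, and their kernels are bounded by a constant.

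In all cases, let $v>0$ be the variance of $u$ under $f_0$. Put $z=\sqrt{2\kappa v}$ and $h=-zu/\|u\|^2$. The true density is
$$f=f_0+h/\sqrt n,$$
which lies in $[1/2,3/2]$ for large $n$.

*Step 2: the criterion.* Let $\hat p_T$ and $\hat p_V$ be the projection estimators on $E$ computed from $T$ and $V$. Set
$$\xi=\sqrt n(\hat p_T-f_0),\qquad\zeta=\sqrt n(\hat p_V-f_0).$$
These vectors are independent, have mean $h$, and have moments of every order bounded uniformly in $n$. We have $\hat f_{\pm,T}=S_\pm\hat p_T$.

With $F(p,q)=\langle Dp,q-Ap\rangle$, direct expansion gives
$$
\begin{aligned}
\operatorname{crit}_-(T)-\operatorname{crit}_+(T)&=4\varepsilon F(\hat p_T,\hat p_V),\\
\|\hat f_{-,T}-f\|^2-\|\hat f_{+,T}-f\|^2&=4\varepsilon F(\hat p_T,f).
\end{aligned}\tag{10}
$$
By (9), for $p,q\in E$,
$$\sqrt n\,F\Big(f_0+\frac p{\sqrt n},\,f_0+\frac q{\sqrt n}\Big)=\langle u,\kappa p+q\rangle+R(p,q),\tag{11}$$
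where $R(p,q)=\gamma\langle u,p\rangle+F(p,q)/\sqrt n$. Thus
$$|R(p,q)|\le C\delta_n(1+\|p\|^2+\|q\|^2),\qquad\delta_n=|\gamma|+n^{-1/2}.$$
Our final choices of $\varepsilon$ will ensure $\delta_n\to0$.

*Step 3: the splits agree.* The variable
$$Y=\frac{\langle u,\kappa\xi+\zeta\rangle}{1+\kappa}=\langle u,\tau\xi+(1-\tau)\zeta\rangle$$
depends on the full sample but not on the split. Let $J_0=+$ if $Y>0$, and $J_0=-$ otherwise. By (10) and (11), the event $J\ne J_0$ implies that
$$|Y|\le C\delta_n(1+\|\xi\|^2)\qquad\text{or}\qquad|Y|\le C\delta_n(1+\|\zeta\|^2).$$

By the Berry–Esseen theorem, each of $\langle u,\xi\rangle$ and $\langle u,\zeta\rangle$ falls in any interval of length $\ell$ with probability at most $C(\ell+n^{-1/2})$. Condition on $\xi$ for the first event and on $\zeta$ for the second. This gives
$$\mathbb P(J\ne J_0)\le C\delta_n.\tag{12}$$

The average $\hat f^{\rm ag}$ minimizes the mean squared distance to the $\hat f_s$, and $S_{J_0}f_0$ is common to all splits. The expectation of the last average in (6) is therefore at most
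$$\mathbb E\|S_J\hat p_T-S_{J_0}f_0\|^2\le\frac{2\,\mathbb E\|\xi\|^2}n+8\varepsilon^2\|u\|^2\,\mathbb P(J\ne J_0)\le C\Big(\frac1n+\varepsilon^2\delta_n\Big).\tag{13}$$

*Step 4: the common choice is costly.* By (10) and (11), and because $\langle u,h\rangle=-z$,
$$\mathbb E\|\hat f_{J,T}-f\|^2-\mathbb E\|\hat f_{-,T}-f\|^2=\frac{4\varepsilon}{\sqrt n}\,\mathbb E\Big[\mathbf 1\{J=+\}\big(z-\kappa\langle u,\xi\rangle-R(\xi,h)\big)\Big].$$
By (12) and the moment bounds, replacing $J$ by $J_0$ and dropping $R$ changes the expectation on the right by $o(1)$.

The pair $(Y,\langle u,\xi\rangle-Y)$ converges in distribution to a pair of independent Gaussian variables. The first is $Y_\infty\sim N(-z,v)$ and the second is centered. By uniform integrability, the expectation converges to
$$\mathbb E\big[\mathbf 1\{Y_\infty>0\}(z-\kappa Y_\infty)\big]\ge\mathbb P(Y_\infty>0)\Big(z-\frac{\kappa v}z\Big)=\frac z2\,\mathbb P(Y_\infty>0)>0.$$
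Here we used the Mills ratio bound $\mathbb E[Y_\infty\mid Y_\infty>0]\le v/z$.

Combining this with (6) and (13), we find constants $c_1,C_1>0$ such that, for large $n$,
$$\operatorname{Reg}(\hat f^{\rm ag})\ge\frac{c_1\varepsilon}{\sqrt n}-C_1\varepsilon^2\delta_n-\frac{C_1}n.$$
In cases (i) and (iii), $\delta_n=n^{-1/2}$, and a sufficiently small fixed $\varepsilon$ gives the claim. In case (ii), $\delta_n=2\varepsilon+n^{-1/2}$. Taking $\varepsilon=c_2n^{-1/4}$ with $c_2^2=c_1/(4C_1)$ gives the lower bound $(c_1c_2/2-o(1))\,n^{-3/4}$. ∎

**Proof of Proposition 5.** In both parts, the risk of the $j$-th histogram is at most the squared distance from $f$ to $H_j$ plus $1/n_t$.

*(i)* Consider the densities $1+\delta h_j$ for $j\le M$, where $\delta^2=\log M/(4n)\le1/4$. Their pairwise squared distances are $2\delta^2$. Each $n$-fold product has Kullback–Leibler divergence at most $n\delta^2$ from the uniform law.

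By Fano's inequality, any guess of $j$ is wrong, for some $j$, with probability at least $1-(n\delta^2+\log2)/\log M\ge1/2$. Apply this to the density nearest to the estimator. The risk is then at least $\delta^2/4=\log M/(16n)$, while the $j$-th histogram has risk at most $1/n_t$.

*(ii)* Put $\delta=1/(8\sqrt n)$ and
$$f^\pm=1+(1/4\pm\delta)h_1+(1/4\mp\delta)h_2.$$
Under either density, the squared distances to $H_1$ and $H_2$ differ by $\delta$, and the two densities prefer different spaces. The Kullback–Leibler divergence between their $n$-fold products is at most $16n\delta^2=1/4$.

By Pinsker's inequality, under one of the two densities the estimator lies in the worse space with probability at least $1/4$. Hence $\operatorname{Reg}\ge\delta/4-1/n_t$. ∎

## 6 Conclusion

Aggregated hold-out attains the optimal rate of aggregation for projection density estimators at every fixed training fraction. For admissible kernel estimators it does so exactly when the training fraction exceeds one half. For general linear estimators it can have the slow rate of selection, because the effects of training and validation can cancel in the part of the criterion that varies between splits.

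Our upper bounds hold in expectation and compare with candidates trained on $n_t$ observations. Bounds in probability, training fractions tending to one, and nonlinear learning rules remain to be studied.
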